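# A Sliding-Window Proof of the Asymptotics of Posterior Entropy and Error Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*— A parameter $X$ takes finitely many values, each with positive prior probability, and is to be estimated from $n$ conditionally i.i.d. observations. Kanaya and Han showed that the posterior entropy and the minimum error probability have a common exponent $D$, the smallest Chernoff information between two parameter values. We give a short proof that assumes neither Chernoff's theorem nor any other large deviation result. Its main step shows that the two error probabilities of any test between distributions with Chernoff information $C$ add up to at least $e^{-(n+1)C}/(4(n+1))$. This step uses the intermediate value theorem and a union bound over the positions of a sliding window. It needs no law of large numbers, method of types, differentiation, or convex duality. The proof covers arbitrary observation spaces and unequal supports, and gives explicit bounds for every $n$.**

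***Index Terms*— Bayesian estimation, Chernoff information, equivocation, MAP error probability, hybrid argument, finite-sample bounds.**

## I. Introduction

Let $X$ be a parameter in a finite set $\mathcal X$ of size $M\ge2$, with prior distribution $p(\cdot)$. Values of prior probability zero are discarded, so that
$$\rho=\min_{x\in\mathcal X}p(x)>0 .$$
Given $X=x$, the observations $Y^n=(Y_1,\dots,Y_n)$ are i.i.d. with density $p(\cdot\mid x)$ with respect to a $\sigma$-finite measure on a measurable space $\mathcal Y$. Such a measure always exists, since we may take the sum of the $M$ distributions. All integrals refer to this measure or its powers. For finite $\mathcal Y$ they may be read as sums.

Let $\hat x(y^n)$ maximize the posterior probability $p(x\mid y^n)$, with ties broken by a fixed ordering of $\mathcal X$. The error probability of this maximum *a posteriori* (MAP) estimator and the posterior entropy are
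$$P_e(X\mid Y^n)=\Pr\{\hat x(Y^n)\ne X\},\qquad H(X\mid Y^n)=\mathbb E[-\log p(X\mid Y^n)].$$
Logarithms are natural, and $a_n\doteq e^{-nB}$ means that $-\frac1n\log a_n\to B$, with $-\log0=\infty$.

For $M=2$, Chernoff [1] determined the exponent of the error probability. Hellman and Raviv [2], continuing work of Rényi, related the error probability, the posterior entropy, and the Chernoff bound for finite $M$. Kanaya and Han [3, Theorem 2] then proved, with no condition on the supports, that
$$H(X\mid Y^n)\doteq P_e(X\mid Y^n)\doteq e^{-nD},\tag{1}$$
where $D$ is the minimum pairwise Chernoff information. They stated (1) for finite $\mathcal Y$ and remarked that this restriction can be dropped.

A proof of (1) has three parts: comparing entropy with error probability, reducing $M$ hypotheses to two, and finding the binary exponent. Short arguments for the first two parts are well known; see [2], Leang and Johnson [4], Sason and Verdú [5], and, for general losses, Park and Lee [6]. The difficulty lies in the lower bound on the binary error probability, which [3] quotes. The usual routes to that bound are the following.

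1. For finite $\mathcal Y$, one applies the method of types or Sanov's theorem, and then solves a constrained minimization of relative entropy [7, pp. 312–315].
2. One changes measure to a tilted distribution and applies the law of large numbers to the log-likelihood ratio, whose mean is found by differentiating the Chernoff function. Nussbaum and Szkoła [8, Appendix] carry this out for general spaces and unequal supports, where the optimal tilt may be at an endpoint.
3. One applies Cramér's theorem. Its short proof by Cerf and Petit [9] avoids the law of large numbers by using subadditivity, truncation, and convex duality.

The purpose of this note is to replace these arguments by a single elementary inequality. We keep the classical tilted distributions, but choose the tilt so that the likelihood ratio test on $n+1$ observations gives each answer with probability $1/2$. A window sliding along a random sequence then has a fair chance of changing its answer. When it does, the $n$ observations shared by two consecutive windows can be charged to either hypothesis. This gives the lower bound, and the moments of the log-likelihood ratio never enter.

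The window step is an instance of the familiar hybrid argument, and amounts to the Efron–Stein inequality [10] for an indicator function. For $n=1$, our bound follows with a better constant from Le Cam's inequality [11, Lemma 2.3],
$$\int\min(p_1,p_2)\ge\frac12\Big(\int\sqrt{p_1p_2}\Big)^2 .$$
Among related finite-sample results, Zhou and Li [12] give a Chernoff-type lower bound under regularity conditions, involving the tilted variance of the log-likelihood ratio. Kazemi, Pensia, and Jog [13] give a one-shot lower bound designed for sample complexity estimates. To our knowledge, the lower bound of Theorem 1 for general $n$, and its proof, are new.

## II. Preliminaries

We start with two probability densities $p_1,p_2$ on $\mathcal Y$. A function on $\mathcal Y$ is extended to sequences by multiplication, so that $p_1(y^n)=\prod_ip_1(y_i)$. With the convention $0^0=0$, put
$$g_\lambda=p_1^\lambda p_2^{1-\lambda},\qquad Z(\lambda)=\int_{\mathcal Y}g_\lambda,\qquad C=-\log\min_{0\le\lambda\le1}Z(\lambda).$$
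On sequences of any fixed length,
$$\min(p_1,p_2)\le g_\lambda\le\max(p_1,p_2).\tag{2}$$
At each point, $g_\lambda$ is continuous in $\lambda\in[0,1]$. By (2) and dominated convergence, so is its integral over any measurable set. In particular, the minimum above exists.

The number $C\in[0,\infty]$ is the Chernoff information. The convention $0^0=1$ would only raise $Z(0)$ and $Z(1)$ to one, leaving the infimum of $Z$ unchanged.

The smallest possible sum of the two error probabilities of a test on $n$ observations is
$$m_n=\int_{\mathcal Y^n}\min(p_1,p_2).$$
Since a test may ignore an observation, $m_{n+1}\le m_n$.

*Theorem 1 (Two-Sided Chernoff Bound):* For all probability densities $p_1,p_2$ and every $n\ge1$,
$$\frac{e^{-(n+1)C}}{4(n+1)}\le m_n\le e^{-nC}.$$

*Proof:* By (2), $m_n\le Z(\lambda)^n$ for every $\lambda$, which is the upper bound. For the lower bound we may assume $C<\infty$. Set $K=e^{(n+1)C}$. We must show that $(n+1)Km_n\ge1/4$, so we may also assume $Km_n<1/2$.

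The probability density $r_\lambda=g_\lambda/Z(\lambda)$ satisfies $r_\lambda\le Kg_\lambda$ on $\mathcal Y^{n+1}$. Define
$$\mathcal A=\{w\in\mathcal Y^{n+1}:p_1(w)\ge p_2(w)\},\qquad \alpha(\lambda)=\int_{\mathcal A}r_\lambda .$$
Since $g_0\le p_2$ and $g_1\le p_1$,
$$\alpha(0)+\big(1-\alpha(1)\big)\le K\int_{\mathcal A}p_2+K\int_{\mathcal A^c}p_1=Km_{n+1}<\frac12 .$$
Thus $\alpha(0)<1/2<\alpha(1)$, and by continuity $\alpha(\lambda)=1/2$ for some $\lambda$. Write $r$ for this $r_\lambda$. By (2),
$$r\le Kp_1\ \text{ on }\mathcal A,\qquad r\le Kp_2\ \text{ on }\mathcal A^c.\tag{3}$$

Draw $U_1,\dots,U_{2n+2}$ independently from $r$, and form the windows
$$W_k=(U_{k+1},\dots,U_{k+n+1}),\qquad 0\le k\le n+1 .$$
The first and last windows are independent. If the first lies in $\mathcal A$ and the last does not, then one of the $n+1$ shifts leads from $\mathcal A$ to $\mathcal A^c$. All pairs $(W_k,W_{k+1})$ have the same distribution, so
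$$\frac14=\Pr\{W_0\in\mathcal A,\ W_{n+1}\notin\mathcal A\}\le(n+1)\Pr\{W_0\in\mathcal A,\ W_1\notin\mathcal A\}.\tag{4}$$

The windows $W_0$ and $W_1$ share the block $(U_2,\dots,U_{n+1})$. For each value $v\in\mathcal Y^n$ of this block, let
$$a(v)=\Pr\{(U_1,v)\in\mathcal A\},\qquad b(v)=\Pr\{(v,U_{n+2})\notin\mathcal A\}.$$
Integrating (3) over the unshared coordinate gives
$$r(v)a(v)\le Kp_1(v),\qquad r(v)b(v)\le Kp_2(v).$$
Since $a,b\le1$, it follows that
$$\Pr\{W_0\in\mathcal A,\ W_1\notin\mathcal A\}=\int_{\mathcal Y^n}r\,a\,b\le K\int_{\mathcal Y^n}\min(p_1,p_2)=Km_n .$$
Substituting this in (4) completes the proof. ∎

We return to $M$ parameter values. Write $C(x,x')$ and $m_n(x,x')$ for the above quantities when $p_1=p(\cdot\mid x)$ and $p_2=p(\cdot\mid x')$, and set
$$D=\min_{x\ne x'}C(x,x'),\qquad m_n^*=\max_{x\ne x'}m_n(x,x').$$
Two standard lemmas remain, and we prove both. The first is the reduction to pairs (cf. [2], [4]–[6]).

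*Lemma 1:* For every $n\ge1$,
$$\rho\,m_n^*\le P_e(X\mid Y^n)\le(M-1)\,m_n^* .$$

*Proof:* Put $q_x(y^n)=p(x)p(y^n\mid x)$. The error probability is the integral of $\sum_{x\ne\hat x}q_x$. Every pair of distinct values has a member other than $\hat x$, and $q_x=\min(q_x,q_{\hat x})$ for every $x$. Hence, with $\{x,x'\}$ ranging over unordered pairs of distinct values,
$$\max_{\{x,x'\}}\min(q_x,q_{x'})\le\sum_{x\ne\hat x}q_x\le\sum_{\{x,x'\}}\min(q_x,q_{x'}).$$
Now integrate, using
$$\rho\,m_n(x,x')\le\int\min(q_x,q_{x'})\le\big(p(x)+p(x')\big)m_n^*$$
and $\sum_{\{x,x'\}}(p(x)+p(x'))=M-1$. ∎

The second lemma consists of a weak form of the Hellman–Raviv bound [2] and a linear form of Fano's inequality. Both come from $\log u\le u-1$.

*Lemma 2:* For every $n\ge1$ and every real $t\ge0$,
$$P_e(X\mid Y^n)\le H(X\mid Y^n)\le t\,P_e(X\mid Y^n)+(M-1)e^{-t}.$$

*Proof:* For the left inequality, take expectations in
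$$-\log p(X\mid Y^n)\ge1-p(X\mid Y^n)\ge1-\max_xp(x\mid Y^n).$$
For the right one, let $\phi(x,y^n)$ equal $1$ if $x=\hat x(y^n)$ and $e^{-t}$ otherwise. Then
$$\begin{aligned}H(X\mid Y^n)-tP_e(X\mid Y^n)&=\mathbb E\Big[\log\frac{\phi(X,Y^n)}{p(X\mid Y^n)}\Big]\le\mathbb E\Big[\frac{\phi(X,Y^n)}{p(X\mid Y^n)}\Big]-1\\&\le\mathbb E\Big[\sum_x\phi(x,Y^n)\Big]-1=(M-1)e^{-t}.\qquad∎\end{aligned}$$

## III. Theorem and Proof

The theorem of Kanaya and Han now follows by substitution, in a form that holds at every sample size.

*Theorem 2:* Let $X$ take $M$ values, $2\le M<\infty$, with smallest prior probability $\rho>0$. Let the observations be conditionally i.i.d. on an arbitrary measurable space. If $D<\infty$, then for every $n\ge1$
$$\frac{\rho\,e^{-(n+1)D}}{4(n+1)}\le P_e(X\mid Y^n)\le H(X\mid Y^n)\le(M-1)(nD+1)e^{-nD}.\tag{5}$$
If $D=\infty$, both $P_e(X\mid Y^n)$ and $H(X\mid Y^n)$ are zero for every $n\ge1$. In either case,
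$$H(X\mid Y^n)\doteq P_e(X\mid Y^n)\doteq e^{-nD}.$$

*Proof:* Theorem 1 and Lemma 1 give
$$\frac{\rho\,e^{-(n+1)D}}{4(n+1)}\le P_e(X\mid Y^n)\le(M-1)e^{-nD}.$$
If $D<\infty$, Lemma 2 with $t=nD$ turns this into (5), and both ends of (5) have exponent $D$. If $D=\infty$, the error probability is zero, and Lemma 2 with $t\to\infty$ shows that the entropy is zero too. ∎

## IV. Conclusions

The proof uses the finiteness of $\mathcal X$ only through $M$ and $\rho$. It places no condition on $\mathcal Y$ or on the supports, and it includes the cases $D=0$ and $D=\infty$. The bounds (5) depend on the distributions $p(\cdot\mid x)$ only through $D$. The convergence of the exponents in (1) is therefore uniform over all models in which $M$, $1/\rho$, and $D$ are bounded by a given constant.

The extra observation in Theorem 1 is needed for a bound of this kind. Take $p_1=(1-\epsilon,\epsilon)$, $p_2=(\epsilon,1-\epsilon)$, and $n$ odd. Then $e^{-C}=2\sqrt{\epsilon(1-\epsilon)}$. Every sequence contains some symbol at least $(n+1)/2$ times, so $m_n\le2^n\epsilon^{(n+1)/2}$. Letting $\epsilon\to0$ shows that, for odd $n$ and $\theta<1$, no bound $m_n\ge c_ne^{-(n+\theta)C}$ can hold with $c_n>0$ independent of the distributions. We do not claim that the factor $1/(4(n+1))$ is optimal.
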